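\documentclass{autart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}

\begin{document}
\begin{frontmatter}
\title{Stable Non-Optimal Solutions and Chaos in Extremum Seeking Control of Quadratic and Other Superlinear Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The classical extremum seeking loop, with a sinusoidal perturbation and first-order high-pass and low-pass filters, can have stationary solutions unrelated to the optimum. So far this has been attributed to the phase lag of the plant. This paper shows that the loop creates such solutions by itself, even for the static plant $y=-u^2$. We consider smooth steady-state maps that are concave with regular superlinear power growth on at least one half-line, which includes every nonconstant polynomial with a global maximum. For every such static map, and every gain, frequency and pair of filters, we prove two results. First, the loop has chaotic invariant sets for every perturbation amplitude $a$. Second, as $a\to0$ it has at least $(\frac1{4\pi}-o(1))\log\frac1a$ exponentially stable period-two solutions away from the optimum. For every smooth dynamic plant with exponentially stable steady states and such a map, we obtain chaos when the controller is sufficiently slow, and arbitrarily many stable non-optimal solutions when the amplitude is also sufficiently small. The proofs show that, in a sequence of exponentially narrow windows of operating points, the period map of the loop converges after rescaling to one explicit three-dimensional quadratic map. The limit depends on the filters but not on the objective.
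\end{abstract}
\begin{keyword}
extremum seeking control; solution multiplicity; parametric resonance; period doubling; chaos
\end{keyword}
\end{frontmatter}

\section{Introduction}
Extremum seeking control (ESC) steers a plant towards its best steady state by perturbing the input and correlating the perturbation with the measured output. Krsti\'c and Wang \cite{kw} proved that the classical loop has a stable periodic solution near the optimum when it is tuned conservatively. Tan, Ne\v{s}i\'c and Mareels \cite{tnm} showed that any given bounded set of initial states is brought close to the optimum if the tuning is conservative enough. Neither result describes the whole state space for a fixed tuning. Trollberg and Jacobsen \cite{tj} therefore asked whether convexity of the optimization problem makes the stationary solution unique. They derived a condition on the phase lag of the plant, and found five period-one solutions, three of them stable, in a tubular reactor whose dynamics depend strongly on the input. They also observed period doubling in that reactor, and mentioned chaos as a possibility.

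This suggests that multiplicity is a property of particular plants, and the known results for static plants point the same way. For a static plant the phase condition of \cite{tj} holds only where the gradient vanishes. The averaged loop has a single equilibrium for a strictly convex scalar objective with a minimizer \cite{mka}. For the loop without filters, Karafyllis and Krsti\'c \cite{kk} proved that every bounded solution converges to a period-one solution, and they left higher-order architectures open. Higher-order averaging has been used to study large gains \cite{bs}, and global convergence has been obtained for a class of plants by letting the tuning parameters vary with time \cite{hj}.

In this paper we show that, with both filters in place and a fixed tuning, multiplicity is the rule. Suppose that the steady-state map is concave and grows like a power greater than one on some half-line, in the sense of Assumption~\ref{as} below. For a static plant, \emph{no} tuning gives a unique stationary solution: there are always chaotic sets, and hence infinitely many periodic solutions (Theorem~\ref{th:chaos}). Reducing the amplitude makes matters worse, since the number of \emph{stable} non-optimal solutions then grows without bound (Theorem~\ref{th:stable}). Both phenomena occur for \emph{every} smooth plant with exponentially stable steady states and such a map, once the controller is slow enough (Theorem~\ref{th:dyn}). The cause is parametric resonance in the feedback path from the input through the demodulator. Averaging removes this effect, and so does the assumption in \cite{tj} that harmonics in the loop are negligible.

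Several ideas are borrowed. Rescaling a return map to a H\'enon-like map is familiar from homoclinic bifurcations \cite{pt}. Our construction of chaotic sets is a continuation from an anti-integrable limit in the sense of Aubry and Abramovici \cite{aa}. The stable solutions bifurcate from a line of equilibria, a situation studied in \cite{fla}. Chaos is also known for second-order equations with a sign-changing weight \cite{tv,cdp} and for other adaptive controllers \cite{mb}. These works do not cover the ESC loop, and the reduction given here appears to be new.

In Section~2 we write the loop in coordinates centered at a non-optimal operating point. Section~3 reduces its period map to a quadratic relation. We use this relation in Section~4 to construct chaotic sets, and in Section~5 to construct stable solutions and to treat plants with dynamics. Section~6 specializes the results to a quadratic objective.

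\section{The loop away from the optimum}
This section fixes the setting and brings the loop into the form used in the rest of the paper.

\subsection{The classical loop}
As in \cite{kw,tj}, the controller is
\begin{equation}\label{loop}
\begin{aligned}
u&=\hat u+a\sin\omega t, & \dot\eta&=\omega_h(y-\eta),\\
\dot{\hat u}&=k\xi, & \dot\xi&=\omega_l\big((y-\eta)\sin\omega t-\xi\big).
\end{aligned}
\end{equation}
A \emph{tuning} is any choice of the five positive numbers $k,a,\omega,\omega_l,\omega_h$. The plant is $\dot x=f(x,u)$, $y=h(x)$, with steady states $x=l(u)$, and the aim is to maximize $J=h\circ l$. All functions are $C^\infty$. Until Section~5.3 the plant is static, that is, $y=J(u)$. We put
\begin{equation}\label{par}
\alpha=\frac{\omega_l}{\omega},\quad \beta=\frac{\omega_h}{\omega},\quad
\kappa=\frac{k\omega_l}{\omega^2},\quad \gamma=\frac{\alpha+\beta}2,\quad r=e^{-\pi\gamma}\in(0,1).
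\end{equation}
The \emph{period map} advances the state by $2\pi/\omega$. A \emph{period-two solution} has least period $4\pi/\omega$, and we count it together with its time shift as one solution. A \emph{chaotic set} is a compact set on which the second iterate of the period map is topologically conjugate to the full shift on two symbols. Such a set gives infinitely many periodic solutions and uncountably many bounded aperiodic ones.

We write $F\lesssim G$ for $F=O(G)$, and $F\asymp G$ if also $G\lesssim F$.

\begin{assum}\label{as}
For some $p>1$, either as $u\to-\infty$ or as $u\to+\infty$,
\[
-J''(u)\asymp|u|^{p-2},\qquad J^{(j)}(u)=O(|u|^{p-j})\quad\text{for each }j\ge3 .
\]
\end{assum}

Every nonconstant polynomial with a global maximum satisfies this assumption. Changing the signs of $u,\hat u,\xi$ and shifting time by half a period replaces $J(u)$ by $J(-u)$ in the loop. We may therefore work as $u\to-\infty$, where $J'(u)\asymp|u|^{p-1}$.

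\subsection{Local form of the loop}
From now on $t$ denotes the normalized time $\omega t-\pi$. Then $u=\hat u-a\sin t$, and eliminating $\xi$ gives
\begin{equation}\label{second}
u''+\alpha u'=-\kappa\,(J(u)-\eta)\sin t+a\,b(t),\qquad \eta'=\beta(J(u)-\eta),
\end{equation}
where $b(t)=\sin t-\alpha\cos t$. Choose an operating point $\bar u$ with $g=J'(\bar u)>0$ and $J''(\bar u)<0$, and set
\begin{gather*}
L=-\frac g{J''(\bar u)},\qquad \lambda^2=\kappa g,\qquad \varepsilon=\frac aL,\\
v=\frac{J(u)-\eta}{gL},\qquad q=\frac{u'}L,\qquad z=\frac{\eta-J(\bar u)}{gL}.
\end{gather*}
Near $\bar u$, the loop is exactly equivalent to
\begin{equation}\label{local}
v'=-\beta v+\Gamma(v+z)\,q,\qquad q'=-\alpha q-\lambda^2v\sin t+\varepsilon b(t),\qquad z'=\beta v .
\end{equation}
Here $\Gamma=\tilde J'\circ\tilde J^{-1}$ with $\tilde J(s)=(J(\bar u+Ls)-J(\bar u))/(gL)$. In particular, $\Gamma(0)=1$ and $\Gamma'(0)=-1$.

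We keep $\alpha,\beta$ fixed and let $\lambda\to\infty$ in one of two ways.
\begin{itemize}
\item[(A)] Assumption~\ref{as} holds, $\kappa$ is fixed and $\bar u\to-\infty$. Then $L\asymp|\bar u|\asymp\lambda^{2/(p-1)}$.
\item[(B)] The point $\bar u$ is fixed and $\kappa\to\infty$.
\end{itemize}
In both cases $\tilde J$ and $\Gamma$ are defined on fixed intervals around $0$, and each of their derivatives is bounded independently of $\lambda$.

For $\varepsilon=0$, all points with $v=q=0$ are equilibria of \eqref{local}. The linearization in $(v,q)$ is a damped Mathieu equation, which for large $\lambda$ is stable only in narrow windows. We next examine the nonlinear loop in every second window.

\section{Connecting the loop to a quadratic map}
The linearized loop oscillates rapidly on $[0,\pi]$, and grows or decays exponentially on $[\pi,2\pi]$. We first describe its solutions. We then solve the nonlinear equations on each half period and match the two pieces.

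\subsection{The linear problem}
Solutions $Y=(\phi,\chi)$ of
\begin{equation}\label{lin}
\phi'=-\beta\phi+\chi,\qquad \chi'=-\alpha\chi-\lambda^2\phi\sin t
\end{equation}
correspond, through $\phi=e^{-\gamma t}\psi$, to solutions of
\begin{equation}\label{mathieu}
\psi''=\big(\tfrac14(\alpha-\beta)^2-\lambda^2\sin t\big)\psi .
\end{equation}
Put $S=\int_0^\pi\sqrt{\sin t}\,dt\approx2.396$ and
\[
E=e^{2\gamma t},\qquad \Omega=(\lambda^2|\sin t|+\lambda^{4/3})^{1/2},\qquad m=\lambda^{1/3}\Omega^{-1/2}.
\]
We will repeatedly use
\begin{equation}\label{weights}
\lambda^{2/3}\le\Omega\lesssim\lambda,\qquad \Omega m^2=\lambda^{2/3},\qquad
\lambda^{-1/6}\lesssim m\le\min\{1,\lambda^{-1/6}|\sin t|^{-1/4}\}.
\end{equation}

\begin{lem}\label{le:lin}
There is a sequence $\lambda_n=\big((2n-\frac12)\pi+o(1)\big)/S$ such that, for $\lambda=\lambda_n$, equation \eqref{mathieu} has a solution with $\psi(-\pi)=0$ and $\psi(\pi-t)=-\psi(t)$. This solution, the corresponding $Y=(\phi,\chi)$, and a second solution $\tilde Y=(\tilde\phi,\tilde\chi)$ of \eqref{lin} have the following properties as $n\to\infty$.
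\begin{itemize}
\item[(a)] $\psi(0)\to\Ai(0)>0$, and $\tau:=\psi(0)\psi'(-\pi)\sim\lambda^{2/3}e^{-\lambda S}/(2\pi)$.
\item[(b)] On $[0,\pi]$ we have $|\phi|,|\tilde\phi|\lesssim m$, $\;|\chi|,|\tilde\chi|\lesssim\Omega m$ and $E(\tilde\phi\chi-\tilde\chi\phi)=\lambda^{2/3}$. The integrals $\int_0^t\phi$ and $\int_0^t\tilde\phi$ are $O(\lambda^{-2/3})$, uniformly in $t$. Moreover, $M:=\int_0^\pi E\chi^2\sim\lambda^{5/3}S/(2\pi)$.
\item[(c)] On $[-\pi,0]$ and on $[\pi,2\pi]$ we have $\sup|\phi|\lesssim1$ and $\|\Omega\phi\|_2+\|\chi\|_2\lesssim\lambda^{1/3}$.
\item[(d)] Fix a smooth function $\theta$ and $t\in(0,\pi)$. The integrals of $\lambda^{2/3}\theta\psi$ over $[-\pi,0]$, $[0,t]$, $[t,\pi]$ and $[\pi,2\pi]$ tend to $\frac13\theta(0)$, $\frac23\theta(0)$, $-\frac23\theta(\pi)$ and $-\frac13\theta(\pi)$, respectively.
\end{itemize}
\end{lem}

\begin{pf}
On $[-3\pi/4,3\pi/4]$, let $\zeta$ be the smooth increasing solution of $\zeta\zeta'^2=\sin t$ with $\zeta(0)=0$, so that $\zeta'(0)=1$. Put $w=-\lambda^{2/3}\zeta(t)$, $\langle w\rangle=1+|w|$ and $\varpi=\frac23\max(w,0)^{3/2}$. By the turning point theorem \cite[Ch.~11, Thm.~3.1]{olver}, equation \eqref{mathieu} has a solution that satisfies, uniformly on this interval,
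\begin{equation}\label{airy}
\begin{aligned}
\psi_A&=\zeta'^{-1/2}\big(\Ai(w)+O(\lambda^{-1})\langle w\rangle^{-1/4}e^{-\varpi}\big),\\
\psi_A'&=-\lambda^{2/3}\zeta'^{1/2}\big(\Ai'(w)+O(\lambda^{-2/3})\langle w\rangle^{1/4}e^{-\varpi}\big).
\end{aligned}
\end{equation}
It also has a solution $\psi_B$ for which the same holds with $\Bi$ and $e^{\varpi}$.

Take a solution with $\psi(-\pi)=0<\psi'(-\pi)$. It is positive, increasing and convex on $(-\pi,0]$. Write $\psi=c_A\psi_A+c_B\psi_B$. At $t=-3\pi/4$, the functions $\psi_A,\psi_B$ are positive, and $\psi_A'/\psi_A\sim-\psi_B'/\psi_B>0$. Since $\psi,\psi'>0$, it follows that $c_A>0$ and $|c_B|\psi_B\le2c_A\psi_A$ at that point. Normalize $c_A=1$. Then $\psi$ itself satisfies \eqref{airy} on $[-\pi/2,3\pi/4]$. By monotonicity, $\psi$ and $\psi'$ are exponentially small on $[-\pi,-\pi/2]$.

The function $\psi(-\pi-t)$ also solves \eqref{mathieu}. Evaluating its Wronskian with $\psi$ at $0$ and at $-\pi/2$ gives $\tau=2\psi(-\pi/2)\psi'(-\pi/2)$. At $-\pi/2$ we have $\varpi=\lambda S/2$ and $\Ai\Ai'\sim-e^{-2\varpi}/(4\pi)$, which proves (a).

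By \eqref{airy}, $\psi(\pi/2)$ is a positive multiple of $\cos(\lambda S/2-\pi/4)+o(1)$. The intermediate value theorem gives $\lambda_n$ as stated with $\psi(\pi/2)=0$. Then $\psi$ is odd about $\pi/2$, and $|\psi'(\pi/2)|\asymp\lambda^{5/6}$. Let $\tilde\psi$ be the solution that is even about $\pi/2$ and satisfies $\tilde\psi(\pi/2)\psi'(\pi/2)=\lambda^{2/3}$. The Wronskian of $\psi_A,\psi_B$ is of order $\lambda^{2/3}$, so $\tilde\psi$ is a combination of them with bounded coefficients. The pointwise bounds in (b), and all of (c), now follow from \eqref{airy} and symmetry. On compact subsets of $(0,\pi/2]$,
\[
\lambda^{-5/3}E\chi^2=\pi^{-1}\sqrt{\sin t}\,\sin^2\Big(\lambda\int_0^t\sqrt{\sin s}\,ds-\frac\pi4\Big)+o(1).
\]
The left side is bounded on $[0,\pi]$, so symmetry gives the asymptotics of $M$.

Finally, $\Ai$ has bounded primitives on $\mathbf R$, with $\int_0^\infty\Ai=\frac13$ and $\int_{-\infty}^0\Ai=\frac23$, and $\Bi$ has bounded primitives on $(-\infty,0]$. Substitute $w$ for $t$ and integrate by parts once. The error terms in \eqref{airy} contribute $O(\lambda^{-1})$. Together with symmetry, this proves (d) and the bounds on the integrals in (b). \qed
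\end{pf}

\subsection{The rescaled period map}
Let $\lambda=\lambda_n$. In case (A) this selects operating points $\bar u=u_n$, defined for large $n$ by
\begin{equation}\label{un}
\kappa\,|J'(u_n)|=\lambda_n^2 .
\end{equation}
By Lemma~\ref{le:lin}, and since $b(0)=-\alpha$ and $b(\pi)=\alpha$,
\begin{equation}\label{NI}
N:=\beta\lambda^{-2/3}M\asymp\lambda,\qquad
I:=\int_{-\pi}^{2\pi}Eb\phi\,dt\sim-\alpha(1+r^{-1})\lambda^{-2/3}.
\end{equation}
Given a scale $\sigma\ne0$, define
\begin{equation}\label{numu}
\nu=-\frac{\tau}{r^2N\sigma},\qquad \mu=-\frac{\varepsilon I}{N\sigma^2}.
\end{equation}
Thus $\mu$ is a positive multiple of the amplitude $a$. We allow $\mu$ to take any real value. At the times $t\in2\pi\mathbf Z$ we replace $(v,q,z)$ by the affine coordinates $X=(A,C,D)$ given by
\begin{equation}\label{coord}
\begin{aligned}
v&=\sigma A\,\phi(0),\\
v\chi(0)-q\phi(0)&=-N\sigma^2C-\varepsilon\int_{-\pi}^0Eb\phi\,dt,\\
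z&=\beta\sigma\lambda^{-2/3}(D+A/3).
\end{aligned}
\end{equation}
Roughly, $A$ is the size of the burst of oscillation in the coming period, $C$ is the trace left by the previous burst, and $D$ is the position in the window.

\begin{prop}\label{pr}
In case (A) or (B), let $\lambda=\lambda_n$ and choose $\sigma=\sigma_n$ so that $\rho:=\lambda^{5/6}|\sigma|\to0$ and $\nu$ stays bounded. Fix a ball of points $(X,X^+,\mu)\in\mathbf R^7$. For large $n$ there is a smooth map on this ball of the form
\begin{equation}\label{Phi}
\Phi_n(X,X^+,\mu)=
\begin{pmatrix}
\nu A^+-C-A(A+D)+\mu\\ C^++r^4\nu A\\ D^+-D-(1-r)A
\end{pmatrix}+o(1),
\end{equation}
where the remainder and each of its derivatives tend uniformly to zero, with the following property. If $\Phi_n(X,X^+,\mu)=0$, then the solution that starts at $X$ exists on $[0,2\pi]$, ends at $X^+$, and satisfies $|u-\bar u|\lesssim L|\sigma|$.
\end{prop}

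The proof occupies the next two subsections. In it, every estimate is uniform on the ball, and also holds for each derivative with respect to $(X,X^+,\mu)$. We twice use the contraction principle in the following form. Suppose that $Z=Z_0+R(Z)$ is an equation in a Banach space, with $Z_0=O(1)$. Suppose also that $R$ and each of its derivatives, in $Z$ and in the parameters, are $O(d_n)$ on bounded sets, where $d_n\to0$. Then there is a solution $Z=Z_0+O(d_n)$ that is smooth in the parameters, and the estimate holds for its derivatives. Our maps $R$ are built from affine maps, products and $\Gamma$. Since each derivative of $\Gamma$ is bounded, the derivatives of $R$ obey the same bounds as $R$.

By \eqref{NI} and \eqref{numu}, $\varepsilon=O(\lambda^{5/3}\sigma^2)$. The basic tool is the exact identity
\begin{equation}\label{W}
W'=E\big((\Gamma-1)q\chi-\varepsilon b\phi\big),\qquad W:=E(v\chi-q\phi),
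\end{equation}
where $\Gamma=\Gamma(v+z)$. It follows from \eqref{local} and \eqref{lin}, and holds with any solution of \eqref{lin} in place of $Y$.

\subsection{The oscillatory half period}
On $[0,\pi]$ we solve the initial value problem starting at $X$. Write $(v,q)=\sigma(c_1Y+c_2\tilde Y)$ and $z=z(0)+\beta\int_0^tv$. By \eqref{W},
\begin{equation}\label{c}
\sigma\lambda^{2/3}c'=E(\Gamma-1)q\,(-\tilde\chi,\chi)-\varepsilon Eb\,(-\tilde\phi,\phi).
\end{equation}
We have $W=\sigma\lambda^{2/3}c_2$, and $W(0)=O(\lambda\sigma^2)$ by \eqref{coord}. Hence $c(0)=(A,0)+O(\lambda^{1/3}|\sigma|)$.

We work with absolutely continuous $c$ and the norm $\|c\|=\sup|c|+\int_0^\pi|c'|$. For scalar functions this norm is submultiplicative, and integration by parts gives
\begin{equation}\label{ibp}
\Big|\int_0^t\theta c\Big|\le\|c\|\,\sup_{s\in[0,\pi]}\Big|\int_0^s\theta\Big|
\end{equation}
for every continuous $\theta$. For $c$ in a bounded set, Lemma~\ref{le:lin}(b) and \eqref{ibp} give
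\[
|v|\lesssim|\sigma|m,\qquad |q|\lesssim|\sigma|\Omega m,\qquad |z|\lesssim|\sigma|\lambda^{-2/3},\qquad |\Gamma-1|\lesssim|\sigma|m .
\]
By \eqref{weights}, the expression for $c'$ given by \eqref{c} is then $O(|\sigma|\lambda m)$, and its $L^1$ norm is $O(\rho)$. The contraction principle yields a solution with
\begin{equation}\label{cA}
\|c-(A,0)\|=O(\rho).
\end{equation}
In particular, using \eqref{ibp} and Lemma~\ref{le:lin}(d),
\begin{equation}\label{endO}
v(\pi)=\sigma\phi(\pi)(A+o(1)),\qquad
z(\pi)=\beta\sigma\lambda^{-2/3}\big(D+\tfrac13A+\tfrac23(1-r)A+o(1)\big).
\end{equation}

To compute $W(\pi)$, we insert $\Gamma-1=-z-v+O(\sigma^2m^2)$ into \eqref{W} and treat the three terms separately. The last term contributes $O(|\sigma|^3\lambda^{4/3})=o(\lambda\sigma^2)$.

For the term containing $z$, \eqref{cA} gives $q=\sigma(A\chi+o(1)\Omega m)$ and
\[
z=\beta\sigma\lambda^{-2/3}\Big(D+\tfrac13A+A\lambda^{2/3}\int_0^t\phi+o(1)\Big).
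\]
The function $\lambda^{2/3}\int_0^t\phi$ is bounded and tends to $2/3$ on $(0,\pi)$. Since $\Omega^2m^2\lesssim\lambda^{5/3}$, dominated convergence gives
\begin{equation}\label{zterm}
\int_0^\pi Ezq\chi=N\sigma^2\big(A(A+D)+o(1)\big).
\end{equation}

The term containing $v$ is small because it oscillates. Let each $(\phi_i,\chi_i)$, $i=1,2,3$, be $Y$ or $\tilde Y$, and put
\[
U=\phi_1\chi_2\phi_3+\phi_1\phi_2\chi_3-2\chi_1\phi_2\phi_3-\Omega^{-2}\chi_1\chi_2\chi_3 .
\]
Then $|U|\lesssim\Omega m^3\le\lambda^{2/3}$. Differentiating, and using $\lambda^2\sin t=\Omega^2-\lambda^{4/3}$ on $[0,\pi]$, we find
\[
(EU)'=3E\phi_1\chi_2\chi_3+O\big((\lambda^{4/3}+\lambda^2\Omega^{-1}+\Omega)\,m^3\big).
\]
The three errors come from the term $\lambda^{4/3}$, the derivative of $\Omega^{-2}$, and the damping together with $E'$. Each is $O(\lambda^{4/3}m^3)$, and $\int_0^\pi m^3\lesssim\lambda^{-1/2}$. Thus $\int_0^tE\phi_1\chi_2\chi_3=O(\lambda^{5/6})$ uniformly in $t$. Applying \eqref{ibp} to the products $c_ic_j$ gives $\int_0^\pi Evq\chi=O(\lambda^{5/6}\sigma^2)=o(\lambda\sigma^2)$.

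Combining these estimates with \eqref{coord}, we obtain
\begin{equation}\label{Wminus}
W(\pi-)=-N\sigma^2\big(C+A(A+D)+o(1)\big)-\varepsilon\int_{-\pi}^\pi Eb\phi .
\end{equation}

\subsection{The non-oscillatory half period}
On $[\pi,2\pi]$ the initial value problem is exponentially sensitive, so we solve a boundary value problem instead. We prescribe $v(\pi)$ and $z(\pi)$ from the first piece, and $v(2\pi)=\sigma A^+\phi(0)$. We use the norm
\[
\|(v,q)\|_*=\sup|v|+\lambda^{-1/3}\big(\|\Omega v\|_2+\|q\|_2\big).
\]

Consider first the linear problem
\[
v'=-\beta v+q+R_1,\qquad q'=-\alpha q+\lambda^2|\sin t|\,v+R_2,\qquad v(\pi)=v(2\pi)=0 .
\]
Integrating $(Evq)'$ gives
\[
\int E\big(q^2+\lambda^2|\sin t|v^2\big)=-\int E(R_1q+R_2v).
\]
We also have $\|\Omega v\|_2^2\lesssim\|v'\|_2^2+\lambda^2\int|\sin t|v^2$. This follows from Poincar\'e's inequality on the two end intervals of length $\lambda^{-2/3}$, since $\lambda^2|\sin t|\gtrsim\lambda^{4/3}$ elsewhere. Insert $\|v'\|_2\le\beta\|v\|_2+\|q\|_2+\|R_1\|_2$, and absorb $\beta\|v\|_2$ for large $\lambda$. With $\sup v^2\le2\|v\|_2\|v'\|_2$, we get
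\begin{equation}\label{bvp}
\|(v,q)\|_*\lesssim\lambda^{-1/3}\big(\|R_1\|_2+\|R_2/\Omega\|_2\big).
\end{equation}
This gives uniqueness, and hence also existence, for the linear problem. Since $\Omega^2\ge\lambda^{5/3}|\sin t|^{1/2}$, we have $\|1/\Omega\|_2\lesssim\lambda^{-5/6}$, and therefore $\|v\|_1\lesssim\lambda^{-1/2}\|(v,q)\|_*$.

Let $Y^+(t)=Y(t-2\pi)$. Since $\phi(-\pi)=\phi(2\pi)=0$, the nonlinear problem can be written as
\begin{equation}\label{ansatz}
(v,q)=\frac{v(\pi)}{\phi(\pi)}\,Y+\sigma A^+Y^++\sigma Z,\qquad z=z(\pi)+\beta\int_\pi^tv,
\end{equation}
where $Z$ solves the linear problem with $R_1=(\Gamma-1)q/\sigma$ and $R_2=\varepsilon b/\sigma$. By Lemma~\ref{le:lin}(c), $Y$ and $Y^+$ have bounded norms. For bounded $Z$ we thus have $|v|+|z|\lesssim|\sigma|$, and
\[
\|R_1\|_2\lesssim\lambda^{1/3}|\sigma|,\qquad \|R_2/\Omega\|_2\lesssim\lambda^{5/6}|\sigma| .
\]
By \eqref{bvp} and the contraction principle, there is a solution with $\|Z\|_*=O(\lambda^{1/2}|\sigma|)$. The first component of $Z$ has $L^1$ norm $O(|\sigma|)=o(\lambda^{-2/3})$.

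The end point of this piece has coordinates $(A^+,\hat C,\hat D)$. We define
\[
\Phi_n=\Big(\frac{W(\pi-)-W(\pi+)}{N\sigma^2},\;C^+-\hat C,\;D^+-\hat D\Big).
\]
The functions $v,z$ are continuous at $\pi$, and $\phi(\pi)\neq0$. So the first component vanishes exactly when $q$ is continuous at $\pi$. Hence $\Phi_n=0$ implies that the two pieces form a solution from $X$ to $X^+$. Along it $|v|+|z|\lesssim|\sigma|$, and so $|u-\bar u|\lesssim L|\sigma|$.

It remains to verify \eqref{Phi}. On $[\pi,2\pi]$, the nonlinear term in \eqref{W} has integral $O(\lambda^{2/3}\sigma^2)=o(N\sigma^2)$ by the Cauchy--Schwarz inequality, both for $Y$ and for $Y^+$. Since $\phi(2\pi)=0$ and $\psi'(2\pi)=\psi'(-\pi)$, we have exactly
\[
W(2\pi)=r^{-2}\tau\sigma A^+=-N\sigma^2\nu A^+ .
\]
Therefore $W(\pi+)=-N\sigma^2(\nu A^++o(1))+\varepsilon\int_\pi^{2\pi}Eb\phi$. Subtracting this from \eqref{Wminus} and using $-\varepsilon I=N\sigma^2\mu$ gives the first row of \eqref{Phi}.

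Next put $W^+(t)=E(t-2\pi)\big(v\chi(t-2\pi)-q\phi(t-2\pi)\big)$. By \eqref{endO} and $\phi(\pi)=-r\psi(0)$,
\[
W^+(\pi)=r\,v(\pi)\psi'(-\pi)=-r^2\tau\sigma(A+o(1))=N\sigma^2r^4\nu(A+o(1)).
\]
Identity \eqref{W} gives $W^+(2\pi)=W^+(\pi)-\varepsilon\int_{-\pi}^0Eb\phi+o(N\sigma^2)$. Comparing with \eqref{coord}, we find $\hat C=-r^4\nu A+o(1)$, which is the second row.

Finally, \eqref{endO}, \eqref{ansatz} and Lemma~\ref{le:lin}(d) give
\[
z(2\pi)=z(\pi)+\beta\sigma\lambda^{-2/3}\big(-\tfrac13rA+\tfrac13A^++o(1)\big).
\]
Hence $\hat D=D+(1-r)A+o(1)$, which is the third row. This proves Proposition~\ref{pr}. \qed

\section{Solution multiplicity for every tuning}
We now fix the whole tuning, including the amplitude, and move away from the optimum. The coupling $\nu$ between consecutive bursts then becomes negligible, and the loop has a choice of two bursts in each period.

\begin{thm}\label{th:chaos}
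Let the plant be static and satisfy Assumption~\ref{as}. For every tuning and all sufficiently large $n$, the loop has a chaotic set whose solutions satisfy $u(t)=(1+o(1))u_n$ as $n\to\infty$, uniformly in $t$. Here $u_n$ is given by \eqref{un}, and $|u_n|\to\infty$.
\end{thm}

\begin{pf}
We are in case (A). Choose $\sigma>0$ so that $\mu=1$. Then $\rho^2\asymp\varepsilon=a/L\to0$. Moreover, $\sigma$ is comparable to a power of $\lambda$ while $\tau$ is exponentially small, so $\nu\to0$. By Proposition~\ref{pr}, the equations
\begin{equation}\label{orbit}
\Phi_n(X_j,X_{j+1},1)=0,\qquad j\in\mathbf Z,
\end{equation}
converge in $C^1$, on bounded subsets of $\ell^\infty$, to
\begin{equation}\label{ai}
C_j+A_j(A_j+D_j)=1,\qquad C_{j+1}=0,\qquad D_{j+1}=D_j+(1-r)A_j .
\end{equation}
Every solution of \eqref{ai} has $A_j=A_\pm(D_j)$ and $D_{j+1}=T_\pm(D_j)$, with one choice of sign for each $j$, where
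\[
A_\pm(D)=\tfrac12\big(-D\pm\sqrt{D^2+4}\big),\qquad T_\pm(D)=D+(1-r)A_\pm(D).
\]
We have $r<T_\pm'<1$. Both $T_+\circ T_-$ and $T_-\circ T_+$ equal $rD+o(1)$ as $|D|\to\infty$. They therefore map a common compact interval into itself and are contractions on it. Consequently, every two-sided sequence of the blocks $(+,-)$ and $(-,+)$ determines a unique solution of \eqref{ai} with all $D_{2j}$ in that interval. These reference solutions are uniformly bounded, and they depend continuously on the block sequence in the product topology. Their entries $A_j$ have the prescribed signs and are bounded away from zero.

The linearization of \eqref{ai} at a reference solution is invertible on $\ell^\infty$, with a uniform bound. Indeed, the second equation determines the variation of $C_j$. The first then determines that of $A_j$ in terms of that of $D_j$, because $|2A_j+D_j|\ge2$. The third becomes a scalar recursion whose multipliers $T_\pm'(D_j)$ lie in a compact subset of $(0,1)$.

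By the contraction principle, there is $d>0$, smaller than $\inf|A_j|$, with the following property. For large $n$, the closed ball of radius $d$ about each reference solution contains exactly one solution of \eqref{orbit}. That solution lies within $o(1)$ of the center, and its linearization is again uniformly invertible. By Proposition~\ref{pr}, it is an orbit of the period map.

Consider the map that sends a block sequence to the point $X_0$ of its orbit. By uniqueness, it intertwines the shift with the second iterate of the period map. It is continuous, again by uniqueness, because pointwise limits of solutions of \eqref{orbit} are solutions. It is injective, because $X_0$ determines the orbit and hence the signs of all $A_j$. Its image is therefore a chaotic set. Finally, $|u-u_n|\lesssim L|\sigma|=o(|u_n|)$. \qed
\end{pf}

\section{Stability of non-optimal solutions}
We next fix a window and let the amplitude be small. The natural scale is then
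\begin{equation}\label{sig}
\sigma=-\tau/(r^2N),
\end{equation}
for which $\nu=1$ and $\rho$ is exponentially small. Solving $\Phi_n=0$ for $X^+$ shows that the period map $\Pi_n(X,\mu)$ converges, with all derivatives and uniformly on compact sets, to
\begin{equation}\label{H}
\mathcal H(A,C,D,\mu)=\big(C+A(A+D)-\mu,\;-r^4A,\;D+(1-r)A\big).
\end{equation}

\subsection{Two-cycles of the limit map}
The two-cycles of $\mathcal H$ lose their margin of stability as $\mu\to0$. To cover all small amplitudes at once, we use the fact that the unperturbed loop has a line of equilibria.

\begin{lem}\label{le:cycle}
Let $0<r<1$. Suppose that a smooth family $\Pi(X,\mu)$ is sufficiently close to $\mathcal H$ in $C^4([-3,3]^4)$, and that $\Pi(\cdot,0)$ fixes all the points $(0,0,D)$. Then for every $\mu\in(0,\frac14]$, the map $\Pi(\cdot,\mu)$ has an exponentially stable two-cycle in $[-3,3]^3$. As $\mu\to0$, the cycle shrinks to a point $(0,0,D)$, and its diameter is of order $\sqrt\mu$.
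\end{lem}

\begin{pf}
We seek the cycle as $Z\pm\delta V$, with $V=(1,V_2,V_3)$ and $\delta^2\le\frac12$. The conditions are
\[
\frac{\Pi(Z+\delta V,\mu)+\Pi(Z-\delta V,\mu)}2=Z,\qquad
\frac{\Pi(Z+\delta V,\mu)-\Pi(Z-\delta V,\mu)}{2\delta}=-V .
\]
These are six equations for $(Z,V_2,V_3,\mu)$. They are even in $\delta$ and extend smoothly to $\delta=0$. For $\Pi=\mathcal H$ and $Z=(A,C,D)$, they read
\begin{gather*}
(1-r)A=0,\qquad C=-r^4A,\qquad V_2=r^4,\qquad 2V_3=r-1,\\
D=-1-V_2-A(2+V_3),\qquad \mu=C+A(A+D-1)+\delta^2(1+V_3).
\end{gather*}
This system is triangular and has an invertible Jacobian. Its solution has $Z=(0,0,-1-r^4)$ and $\mu=\frac12(1+r)\delta^2$.

Put $P_1=(3+r)/2$ and $P_2=(1+3r)/2$, so that $rP_1<P_2<P_1<2$. The derivatives of $\mathcal H$ at the two points of the cycle are
\[
\begin{pmatrix}-1-r^4\pm P_1\delta&\;1&\;\pm\delta\\-r^4&\;0&\;0\\1-r&\;0&\;1\end{pmatrix}.
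\]
Their product has the characteristic polynomial
\[
R(\Lambda)=(\Lambda-1)^2(\Lambda-r^8)+\delta^2\Lambda(P_1^2\Lambda-P_2^2).
\]
By the Schur--Cohn criterion, a real cubic $R=\Lambda^3+p_2\Lambda^2+p_1\Lambda+p_0$ has all its roots in the open unit disc if
\[
R(1)>0,\qquad R(-1)<0,\qquad |p_0|<1,\qquad 0<\Delta<2(1-p_0^2),
\]
where $\Delta=1-p_0^2-p_1+p_0p_2$. In our case $p_0=-r^8$ and
\begin{gather*}
R(1)=\delta^2(P_1^2-P_2^2),\qquad \Delta=\delta^2(P_2^2-r^8P_1^2),\\
R(-1)=-4(1+r^8)+\delta^2(P_1^2+P_2^2).
\end{gather*}
The inequalities $R(-1)<0$, $|p_0|<1$ and $\Delta<2(1-p_0^2)$ hold on the whole interval $\delta^2\le\frac12$. The three functions $\mu$, $R(1)$ and $\Delta$ are positive multiples of $\delta^2$.

For $\Pi$ close to $\mathcal H$, the implicit function theorem gives a branch of solutions that is even in $\delta$ and $C^2$-close to the one above. The coefficients of $R$ are also even and $C^2$-close, since reversing the order of a matrix product does not change its characteristic polynomial.

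At $\delta=0$, the point $Z$ is fixed. For given $D$, the fixed point equation has an invertible Jacobian with respect to $(A,C,\mu)$. Its only solution near $(A,C,\mu)=0$ is therefore the known one. Hence $\mu(0)=0$, and $Z$ lies on the line of fixed points. The derivative of $\Pi$ at $Z$ has the eigenvalue $1$ along that line and the eigenvalue $-1$ along $V$. So $R$ has the double root $1$, which implies $R(1)=\Delta=0$.

Thus $\mu$, $R(1)$ and $\Delta$ remain even functions of $\delta$ that vanish at $0$. By $C^2$-closeness, their quotients by $\delta^2$ are uniformly close to the positive constants found above. All the Schur--Cohn inequalities therefore hold for $0<\delta^2\le\frac12$. At $\delta^2=\frac12$, the value of $\mu$ is close to $(1+r)/4>1/4$, so the branch covers all of $(0,\frac14]$. \qed
\end{pf}

\subsection{Static plants}
The lemma applies in every sufficiently high window. This gives the main result.

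\begin{thm}\label{th:stable}
Let the plant be static, and fix any $\omega,\omega_l,\omega_h>0$.
\begin{itemize}
\item[(i)] Let Assumption~\ref{as} hold, fix any $k>0$, and let $u_n$ be given by \eqref{un}. There are $n_0$ and numbers $a_n>0$ with
\[
\log a_n=-4\pi n+O(\log n)
\]
such that, whenever $n\ge n_0$ and $0<a\le a_n$, the loop has an exponentially stable period-two solution with $|u(t)-u_n|\le e^{-n}$ for all $t$. In particular, as $a\to0$ the number of coexisting stable non-optimal solutions is at least
\[
\Big(\frac1{4\pi}-o(1)\Big)\log\frac1a .
\]
\item[(ii)] Without Assumption~\ref{as}, let $\bar u$ be any point with $J'(\bar u)\ne0$ and $J''(\bar u)<0$. The existence statement in (i) then holds with $u_n=\bar u$ and the gain $k=\omega^2\lambda_n^2/(\omega_l|J'(\bar u)|)$.
\end{itemize}
\end{thm}

\begin{pf}
By the symmetry noted in Section~2.1, we may assume that the slope is positive. Parts (i) and (ii) are then cases (A) and (B). Use the scale \eqref{sig}. For $\mu=0$, the points $(0,0,D)$ have $v=q=0$ and are equilibria. Hence Lemma~\ref{le:cycle} applies to $\Pi_n$ for all large $n$. By \eqref{numu}, the range $0<\mu\le\frac14$ is the range $0<a\le a_n$, where
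\begin{equation}\label{an}
a_n=\frac{L\tau^2}{4r^4N|I|}.
\end{equation}
We have $\log\tau=-2\pi n+O(\log n)$, while $\log L$, $\log N$ and $\log|I|$ are $O(\log n)$. This gives the asymptotics of $a_n$. It also gives $L|\sigma|=e^{-2\pi n+O(\log n)}$, and hence the bound on $u-u_n$.

In case (i), the solution in window $n$ satisfies $\kappa J'(u(t))=\lambda_n^2(1+O(|\sigma|))$, whereas $\lambda_{n+1}/\lambda_n-1\asymp1/n$. So different windows give different solutions. Counting the indices $n\ge n_0$ with $a\le a_n$ completes the proof. \qed
\end{pf}

\subsection{Plants with general dynamics}
We now return to the plant $\dot x=f(x,u)$, $y=h(x)$. As in \cite{kw}, the controller is slowed down as a whole, so that
\begin{equation}\label{slow}
\omega_l=\alpha\omega,\qquad \omega_h=\beta\omega,\qquad k=(\kappa/\alpha)\,\omega .
\end{equation}

\begin{thm}\label{th:dyn}
Suppose that $\partial f/\partial x$ is Hurwitz at $(l(u),u)$ for every $u$. Fix any $\alpha,\beta>0$, and use the tuning \eqref{slow}.
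\begin{itemize}
\item[(i)] Let $J$ satisfy Assumption~\ref{as}. For every $\kappa>0$ and every integer $K$, there are $a_0,\omega_0>0$ such that, for all $a<a_0$ and $\omega<\omega_0$, the loop has at least $K$ exponentially stable period-two solutions with $|u(t)|>K$.
\item[(ii)] Let $J$ satisfy Assumption~\ref{as}. For every $\kappa>0$ and $a>0$, the loop has a chaotic set for all sufficiently small $\omega$.
\item[(iii)] Without Assumption~\ref{as}, let $J'(\bar u)\neq0$ and $J''(\bar u)<0$. For every neighborhood of $\bar u$ there is $\kappa>0$ such that, for all sufficiently small $a$ and $\omega$, the loop has an exponentially stable period-two solution whose input stays in that neighborhood.
\end{itemize}
\end{thm}

\begin{pf}
In normalized time the plant reads $\omega x'=f(x,\hat u-a\sin t)$, and the controller does not depend on $\omega$. Regard $\hat u$, $\xi$, $\eta$, $t\bmod2\pi$ and $a$ as slow variables. We use Fenichel's theorem \cite{fen} in the following form. Over any compact set of slow variables, and for small $\omega$, there is a locally invariant graph that tends to $x=l(\hat u-a\sin t)$ in $C^4$ as $\omega\to0$. It attracts exponentially in the transversal directions, and it contains every solution that stays near it, over that compact set, for all time.

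The period map on this graph thus converges in $C^4$, jointly in the state and in $a$, to the period map of the static loop. For $a=0$ the steady states lie on the graph, so the line of fixed points is preserved exactly.

For (i), choose $K$ windows of sufficiently high index. In each of them, the period map on the graph satisfies the hypotheses of Lemma~\ref{le:cycle} for all small $\omega$. We obtain a stable two-cycle for every $a$ below the smallest of the corresponding $a_n$. By transversal attraction, these cycles are exponentially stable in the full loop. Part (iii) follows in the same way from one window in case (B).

For (ii), fix one chaotic set from Theorem~\ref{th:chaos}. Near its orbits, the period map on the graph is $\Pi+\Theta_\omega$, where $\Pi$ is the static period map and $\Theta_\omega\to0$ in $C^1$. Replace \eqref{orbit} by
\[
\Phi_n\big(X_j,\,X_{j+1}-\Theta_\omega(X_j),\,1\big)=0 .
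\]
Solutions of these equations are orbits on the graph. The linearizations of \eqref{orbit} at the orbits already found are uniformly invertible. The last two paragraphs of the proof of Theorem~\ref{th:chaos} therefore apply again, with those orbits as reference solutions and a smaller radius. \qed
\end{pf}

\section{Example: Classical ESC applied to a quadratic map}
Let $J(u)=J^*-\frac c2(u-u^*)^2$ with $c>0$, which is the standard test problem for ESC. In the variables $\tilde u=\kappa c(u-u^*)$ and $\tilde\eta=\kappa^2c(\eta-J^*)$, equation \eqref{second} becomes
\[
\tilde u''+\alpha\tilde u'=\big(\tfrac12\tilde u^2+\tilde\eta\big)\sin t+\kappa c\,a\,b(t),\qquad
\tilde\eta'=-\beta\big(\tfrac12\tilde u^2+\tilde\eta\big).
\]
The gain and the amplitude enter only through their product. Lowering the gain therefore has the same effect as lowering the amplitude, apart from a change of scale in $u$. For fixed frequency and filters, Theorem~\ref{th:stable} gives at least $(\frac1{4\pi}-o(1))\log\frac1{ka}$ stable non-optimal solutions as $ka\to0$. Theorem~\ref{th:chaos} gives chaotic sets for every value of $ka$. Both kinds of solution lie near the points
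\[
|u_n-u^*|=\frac{\omega^2\lambda_n^2}{k\omega_lc}\sim\Big(\frac{2\pi n}S\Big)^2\frac{\omega^2}{k\omega_lc},\qquad \Big(\frac{2\pi}S\Big)^2\approx6.88 .
\]
By \eqref{an}, the amplitude thresholds of consecutive windows satisfy $a_n/a_{n+1}\to e^{4\pi}$.

The limit map \eqref{H} shows how the loop is trapped. For small $\mu$ and $|D|<1+r^4$, the pair $(A,C)$ is stable, and the perturbation makes $D$ decrease slowly. Since $\sigma<0$, this is the intended climb towards the optimum. At $D=-1-r^4$ the loop reaches the edge of the window, and an oscillation of twice the period begins to grow. The curvature of $J$ rectifies this oscillation into a drift in the opposite direction. The climb stops when the two drifts cancel, which happens at $\frac12(1+r)\delta^2=\mu$.

\section{Conclusions and discussion}
The question raised in \cite{tj} was whether a convex problem gives the classical ESC loop a unique stationary solution. For static maps satisfying Assumption~\ref{as}, the answer is negative for every tuning, and many of the additional solutions are stable when the amplitude is small. Every smooth plant with exponentially stable steady states and such a map inherits this behavior when the controller is slow. There is no conflict with the semi-global results of \cite{tnm}, since our solutions move to infinity as $\kappa\to0$. Our results show that the restriction to a bounded set of initial states cannot be removed for this loop.

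For a fixed window, the stable solutions oscillate with an amplitude of order $\sqrt a$. The harmonics in $\hat u$ thus dominate the perturbation, which explains why the phase condition of \cite{tj} does not detect them. As $a\to0$ they shrink to steady states with $y-\eta=0$ and $\xi=0$. Clipping these two signals, in a way that leaves small values unchanged, therefore does not remove them. The low-pass filter is essential to the mechanism. Without it, the nontrivial Floquet multiplier of every steady state of the unperturbed static loop is $e^{-2\pi\beta}$, and there is no parametric resonance.

The results have three limitations. First, they are asymptotic in the index of the window, and we have not computed the first index $n_0$ to which they apply. The windows are exponentially narrow, and we give no lower bound on the domains of attraction. Second, the chaotic sets are not claimed to be attractors. Whether \eqref{H} has strange attractors at intermediate values of $\mu$ remains open. Third, we have treated first-order filters only, and dynamic plants only under a slow controller. Further lags raise the order of the linearized loop, and the structure of its windows would then have to be examined anew.

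\begin{thebibliography}{99}
\bibitem{aa} S.~Aubry and G.~Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. \emph{Physica D}, 43:199--219, 1990.
\bibitem{bs} G.~Bousquet and J.-J. Slotine. Large gain stability of extremum seeking and higher-order averaging theory. arXiv:1303.4474, 2013.
\bibitem{cdp} A.~Capietto, W.~Dambrosio, and D.~Papini. Superlinear indefinite equations on the real line and chaotic dynamics. \emph{J. Differential Equations}, 181:419--438, 2002.
\bibitem{fen} N.~Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations}, 31:53--98, 1979.
\bibitem{fla} B.~Fiedler, S.~Liebscher, and J.~C. Alexander. Generic Hopf bifurcation from lines of equilibria without parameters: I. Theory. \emph{J. Differential Equations}, 167:16--35, 2000.
\bibitem{hj} M.~Haring and T.~A. Johansen. Asymptotic stability of perturbation-based extremum-seeking control for nonlinear plants. \emph{IEEE Trans. Automatic Control}, 62:2302--2317, 2017.
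\bibitem{kk} I.~Karafyllis and M.~Krsti\'c. On the existence of periodic solutions with applications to extremum-seeking. arXiv:2602.13615, 2026.
\bibitem{kw} M.~Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36:595--601, 2000.
\bibitem{mb} I.~M.~Y. Mareels and R.~R. Bitmead. Non-linear dynamics in adaptive control: chaotic and periodic stabilization. \emph{Automatica}, 22:641--655, 1986.
\bibitem{mka} P.~McNamee, M.~Krsti\'c, and Z.~Nili Ahmadabadi. Extremum seeking is stable for scalar maps that are strictly but not strongly convex. arXiv:2405.12908, 2024.
\bibitem{olver} F.~W.~J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.
\bibitem{pt} J.~Palis and F.~Takens. \emph{Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations}. Cambridge University Press, 1993.
\bibitem{tnm} Y.~Tan, D.~Ne\v{s}i\'c, and I.~Mareels. On non-local stability properties of extremum seeking control. \emph{Automatica}, 42:889--903, 2006.
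\bibitem{tv} S.~Terracini and G.~Verzini. Oscillating solutions to second-order ODEs with indefinite superlinear nonlinearities. \emph{Nonlinearity}, 13:1501--1514, 2000.
\bibitem{tj} O.~Trollberg and E.~W. Jacobsen. Non-uniqueness of stationary solutions in extremum seeking control. arXiv:1802.08520, 2018.
\end{thebibliography}
\end{document}
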